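# A Discount-Free Policy With Vanishing Loss for Bandit Problems With Concomitant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woodroofe (1979) showed that the myopic policy, among others, is second-order optimal in a one-armed bandit with a covariate: as the discount factor $\alpha$ tends to one, its total reward falls short of the Bayes value by $o(\log[1/(1-\alpha)])$. We show that a single policy, which does not depend on $\alpha$, makes this shortfall tend to zero. The result holds for finitely many treatments and every prior on a compact subset of $R^d$, under uniform Lipschitz, margin, and identifiability conditions. The shortfall is $O((1-\alpha)\log^3[e/(1-\alpha)])$, and it is $O(1-\alpha)$ if the covariate has an additive component with bounded conditional density. In Woodroofe's model the policy is explicit, and it is the only fixed policy whose shortfall vanishes. If in that model the prior is absolutely continuous and the covariate density is continuous, we also find the exact coefficient of $1-\alpha$.

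## 1. INTRODUCTION AND SUMMARY

Suppose that patients are treated one at a time, and that a covariate is recorded for each before a treatment is chosen. The choice affects the present patient directly and later patients through what is learned. The Bayes solution balances these effects by means of a discount factor $\alpha$, which stands for the size of the patient population and is seldom known. We ask how much must be lost by a policy that ignores $\alpha$.

In the model of Woodroofe (1979), the standard treatment has reward zero and the new treatment has reward
$$Y=X+\theta+Z. \tag{1.1}$$
Here $X$ is the covariate, with distribution $F$ and density $f$; $Z$ is an independent error with mean zero and known distribution; and $\theta$ has prior $\pi$. Write $\epsilon=1-\alpha$. The *loss* $L_\alpha(\pi,\delta)$ of a policy $\delta$ is the amount by which its expected total discounted reward falls below that of the Bayes policy. The rewards themselves are of order $1/\epsilon$.

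Let $M(t)=E(X+t)^+$, and let $\nu$ be the current posterior, with mean $\mu$. Woodroofe found that the new treatment should be used if $X+\mu>0$, and should not be used if $X+M^{-1}(\int M\,d\nu)<0$. By his main theorem, under regularity conditions, every policy obeying these two requirements is second-order optimal; that is, its loss is $o(\log(1/\epsilon))$. The myopic policy is one such policy.

We show that these policies differ at the next order, and we identify the best. Suppose that $\pi$ has compact support, that $f$ is bounded, that $F<1$, and that $Z$ has finite Fisher information $I$. Then the loss of each of Woodroofe's policies has a finite limit, and the myopic policy has the largest limit. The limit is zero only for the policy $\delta^*$ that uses the new treatment when
$$X+M^{-1}\Big(\int M\,d\nu\Big)>0, \tag{1.2}$$
and the loss of this policy is $O(\epsilon)$. If in addition $f$ is continuous and $\pi$ has a density, then
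$$\lim_{\alpha\to1}\frac{L_\alpha(\pi,\delta^*)}{1-\alpha}
=\frac{\zeta(2)}{8I^2}\int\frac{f(-\theta)^3}{[1-F(-\theta)]^4}\,\pi(d\theta), \tag{1.3}$$
where $\zeta(2)=\sum k^{-2}$. These results are proved in Section 4.

The known slope in (1.1) is not needed for a vanishing loss. Our main result, Theorem 1 in Section 3, allows several treatments, a vector parameter in a compact set, nonlinear responses, and an arbitrary prior. Under Conditions C1–C3 of Section 2, one policy has loss $O(\epsilon\log^3(e/\epsilon))$, and the same policy has loss $O(N^{-1}\log^2N)$ at horizon $N$. Under an additivity condition, C4, the logarithms disappear and the policy is unique. The proof runs two policies on the same patients and pools their data. It requires no expansion of the posterior, and so no smoothness of the prior.

The closest earlier work, after Woodroofe's, is that of Sarkar (1991), who extended the asymptotic optimality of the myopic policy to a more general one-armed model. Goldenshluger and Zeevi (2009, 2013) obtained minimax rates under margin conditions like C2. Bastani, Bayati, and Khosravi (2021) obtained logarithmic regret for a greedy rule under a diversity condition related to C3. In smoothed linear models, Raghavan, Slivkins, Vaughan, and Wu (2023) showed that a batched greedy rule matches the Bayes regret of any policy within polylogarithmic factors; their method also compares the data gathered by two policies. Singhvi, Zou, and Bhattacharjee (2026) proved first-order Bayes optimality of the greedy rule in a high-dimensional normal model. These results concern the order or the leading term of a regret, whereas here the difference from the Bayes value tends to zero. That criterion is the "near optimality" introduced by Blackwell (1962) for finite decision processes.

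## 2. THE ALLOCATION PROBLEM

### 2.1 The Model

Let $\mathcal A$ be a finite set of at least two treatments, and let $\Omega\subset R^d$ be compact, with diameter $D>0$. The parameter $\Theta$ has prior $\pi$ on $\Omega$. The covariates $X_1,X_2,\dots$ are iid with known distribution $F$ on a Euclidean space, and are independent of $\Theta$. Given the covariates and $\Theta=\theta$, the potential responses $Y_k^a$ are independent. They have densities $g_\theta^a(\cdot\mid X_k)$ with respect to a $\sigma$-finite measure, and means $r^a(X_k,\theta)$, which we suppose integrable.

Let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, and write $H_x^a(\theta,\theta')$ for the distance $H$ between $g^a_\theta(\cdot\mid x)$ and $g^a_{\theta'}(\cdot\mid x)$. For a distribution $\nu$ on $\Omega$, put
$$r^a(x,\nu)=\int r^a(x,\theta)\,\nu(d\theta),\qquad \Phi(\nu)=\int\max_a r^a(x,\nu)\,dF(x).$$
Let $a(x,\nu)$ attain the maximum; all ties are broken by a fixed order. Let $\Gamma(x,\nu)$ be the difference between the two largest of the $r^a(x,\nu)$. We assume that there are $K,\lambda>0$ for which the following hold for all $a,x,\theta,\theta',\nu$.

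**C1.** Both $|r^a(x,\theta)-r^a(x,\theta')|$ and $H_x^a(\theta,\theta')$ are at most $K|\theta-\theta'|$.

**C2.** $F\{x:\Gamma(x,\nu)\le t\}\le Kt$ for $t>0$.

**C3.** $\int H_x^{a(x,\nu)}(\theta,\theta')^2\,dF(x)\ge\lambda|\theta-\theta'|^2$.

The next condition is used only where stated.

**C4.** $X=(W,(S^a)_{a\in\mathcal A})$; the conditional law of $Y^a-S^a$, given $X$ and $\theta$, depends on $X$ only through $W$; and for $a\ne b$ the conditional density of $S^a-S^b$, given $W$, exists and is at most $K$.

Section 4 verifies C1–C4 for (1.1). For an example of C1–C3 with unknown slope, let $X$ be uniform on $[-1,1]$ and $\Omega=[-\frac12,\frac12]\times[1,2]$. Let the standard treatment succeed with probability $\frac12$ and the new one with probability $1/(1+e^{-\theta_1-\theta_2x})$. Then C1 is clear. C2 holds because the derivative of the success probability in $x$ is bounded away from zero. C3 holds because the new treatment is preferred whenever $x>\frac12$.

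Throughout, $C$ denotes a positive constant, not always the same, that depends only on $K,\lambda,d,D$, and $|\mathcal A|$. In particular, it does not depend on the prior.

### 2.2 Policies and Their Losses

A policy $\delta$ chooses $\delta_k\in\mathcal A$ as a function of $X_k$ and $\mathcal F_{k-1}$, where $\mathcal F_n$ is generated by $(X_k,Y_k^{\delta_k})$, $k\le n$. Let $\pi_n$ be the posterior given $\mathcal F_n$. The *myopic* policy $\delta^{\rm my}$ takes $\delta_k=a(X_k,\pi_{k-1})$. With $y_k(\delta)=E\,r^{\delta_k}(X_k,\Theta)$, let
$$V_N(\pi,\delta)=\sum_{k\le N}y_k(\delta),\qquad
U_\alpha(\pi,\delta)=\sum_{k\ge1}\alpha^{k-1}y_k(\delta)=\sum_{N\ge1}\epsilon\alpha^{N-1}V_N(\pi,\delta). \tag{2.1}$$
Let $V_N(\pi)$ and $U_\alpha(\pi)$ be the suprema over $\delta$. The losses are
$$\Delta_N(\pi,\delta)=V_N(\pi)-V_N(\pi,\delta),\qquad L_\alpha(\pi,\delta)=U_\alpha(\pi)-U_\alpha(\pi,\delta).$$

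### 2.3 Optimal Policies

Let $\nu^{x,a}$ be the random posterior obtained from $\nu$ after one response to treatment $a$ at covariate $x$. The value of this observation is
$$\beta_m(\nu,x,a)=EV_m(\nu^{x,a})-V_m(\nu)\quad\text{or}\quad \rho_\alpha(\nu,x,a)=EU_\alpha(\nu^{x,a})-U_\alpha(\nu).$$
Both are nonnegative, since an observation may be ignored, and $\beta_0=0$. The dynamic programming equation is
$$V_{m+1}(\nu)=V_m(\nu)+\int\max_a\{r^a(x,\nu)+\beta_m(\nu,x,a)\}\,dF(x).$$
Telescoping it along any policy gives the standard identity
$$\Delta_N(\pi,\delta)=\sum_{n=0}^{N-1}E\{\max_aQ_n^a-Q_n^{\delta_{n+1}}\}, \tag{2.2}$$
where $Q_n^a=r^a(X_{n+1},\pi_n)+\beta_{N-n-1}(\pi_n,X_{n+1},a)$. In the same way,
$$L_\alpha(\pi,\delta)=\sum_{n=0}^{\infty}\alpha^nE\{\max_aQ_n^a-Q_n^{\delta_{n+1}}\}, \tag{2.3}$$
where now $\alpha\rho_\alpha$ replaces $\beta_{N-n-1}$ in $Q_n^a$. In each case, maximizing $Q_n^a$ is optimal.

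### 2.4 Elementary Inequalities

The *cost* of a rule $x\mapsto b(x)\in\mathcal A$, relative to $\nu$, is $c=\Phi(\nu)-\int r^{b(x)}(x,\nu)\,dF(x)$.

*Lemma 1:* (a) If $q=F\{x:b(x)\ne a(x,\nu)\}$, then $q^2\le4Kc$. (b) If $b(x)$ maximizes $r^a(x,\nu)+\omega^a(x)$, where $|\omega^a|\le\omega$, then $c\le4K\omega^2$.

*Proof:* By C2, $c\ge t(q-Kt)$ for all $t>0$, and $t=q/(2K)$ gives (a). In (b), the shortfall at $x$ is at most $2\omega$, and it vanishes unless $\Gamma(x,\nu)\le2\omega$. ∎

*Lemma 2:* For all $\nu,x,a$, and $z\in\Omega$,
$$0\le E\Phi(\nu^{x,a})-\Phi(\nu)\le C\int|\theta-z|^4\,\nu(d\theta).$$

*Proof:* Write $\nu'=\nu^{x,a}$, $g_\theta=g^a_\theta(\cdot\mid x)$, and $\bar g=\int g_\theta\,d\nu$. If $Y$ is the response, then C1 shows that $r^b(\cdot,\nu')$ and $r^b(\cdot,\nu)$ differ, for every $b$, by at most
$$\omega=K\int|\theta-z|\,\big|g_\theta(Y)/\bar g(Y)-1\big|\,\nu(d\theta).$$
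By Lemma 1(b), the rule $a(\cdot,\nu)$ has cost at most $4K\omega^2$ relative to $\nu'$. The expectation of this cost is $E\Phi(\nu')-\Phi(\nu)$.

Factor $g_\theta-\bar g$ as a difference of squares, and apply the Schwarz inequality with $\int(\sqrt{g_\theta}+\sqrt{\bar g})^2d\nu\le4\bar g$. Using also the convexity of $H^2$, we obtain
$$E\omega^2\le4K^2\int|\theta-z|^2H^2(g_\theta,\bar g)\,d\nu
\le4K^4\iint|\theta-z|^2|\theta-\theta'|^2\,d\nu\,d\nu\le16K^4\int|\theta-z|^4d\nu.\ ∎$$

We measure the precision of $\nu$ by
$$\tau(\nu)=D^2\Big[\min_{z\in\Omega}\int|\theta-z|^8\,d\nu\Big]^{-1/4}\ge1,$$
and write $\tau=\tau(\pi)$ and $\tau_n=\tau(\pi_n)$. Since $\tau(\nu)^{-4}$ is concave in $\nu$, any posterior $\nu'$ obtained from $\nu$ satisfies
$$E\,\tau(\nu')^{-4}\le\tau(\nu)^{-4}. \tag{2.4}$$
If $\nu$ is degenerate, then $\tau(\nu)=\infty$, observations have no value, and myopic choice is optimal. We leave this trivial case aside in the proofs.

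## 3. POLICIES WITH VANISHING LOSS

### 3.1 The Main Result

*Theorem 1:* Suppose C1–C3. Then the limit
$$\rho_1(\nu,x,a)=\lim_{m\to\infty}\beta_m(\nu,x,a)=\lim_{\alpha\to1}\rho_\alpha(\nu,x,a)$$
exists, uniformly in $(\nu,x,a)$. Let $\delta^*$ be the policy that at time $n+1$ maximizes $r^a(X_{n+1},\pi_n)+\rho_1(\pi_n,X_{n+1},a)$. The following hold for every prior $\pi$ on $\Omega$, all $N\ge1$, and $0<\alpha<1$.

(a) $\Delta_N(\pi,\delta^{\rm my})\le C$ and $L_\alpha(\pi,\delta^{\rm my})\le C$.

(b) $\Delta_N(\pi,\delta^*)\le CN^{-1}\log^2(e+N)$ and $L_\alpha(\pi,\delta^*)\le C\epsilon\log^3(e/\epsilon)$.

(c) If C4 also holds, then
$$\Delta_N(\pi,\delta^*)\le C/N\qquad\text{and}\qquad L_\alpha(\pi,\delta^*)\le C(1-\alpha).$$
In this case, $\liminf_{\alpha\to1}L_\alpha(\pi,\delta)>0$ for every fixed policy $\delta$ that differs from $\delta^*$ with positive probability.

To study $\beta_m$, we fix a pair $(x,a)$ and allow a policy to see one free preliminary response $Y_0$ at $(x,a)$. For such a policy $Y_0$ is included in every $\mathcal F_n$, while $\tau$ still refers to the original prior. Lemmas 3–7 cover these policies as well. The myopic policy $\delta^{\rm my}$ never sees $Y_0$. We let $\mathcal H_n$ be generated by $\Theta$, $Y_0$, and all covariates and potential responses up to time $n$.

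### 3.2 Likelihood Functions and Posterior Distributions

Given $\mathcal F_{k-1}$, a policy applies a rule $x\mapsto\delta_k(x)$. Let $c_k$ be its cost relative to $\pi_{k-1}$, and let
$$\iota_k=\inf_{\theta\ne\theta'}|\theta-\theta'|^{-2}\int H_x^{\delta_k(x)}(\theta,\theta')^2\,dF(x).$$
Both are $\mathcal F_{k-1}$ measurable. For a block $J=\{i+1,\dots,i+m\}$, let $G_J$ be the event that $\sum_{k\in J}\iota_k\ge\lambda m/2$. We call a policy *regular* if $\Pr(G_J^c)\le Ce^{-m/C}$ for every block. The myopic policy is regular by C3.

*Lemma 3:* A policy is regular if, with probability one,
$$E\Big(\sum_{k>n}c_k\,\Big|\,\mathcal F_n\Big)\le C\qquad\text{for all }n\ge0. \tag{3.1}$$

*Proof:* We use the argument of Khas'minskii (1959). Let $\Sigma=\sum_kc_k$. Then $\Sigma^j\le j!\sum_{k_1\le\dots\le k_j}c_{k_1}\cdots c_{k_j}$. Repeated use of (3.1) gives $E\Sigma^j\le j!\,C^j$, so $Ee^{\Sigma/(2C)}\le2$.

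By C1, C3, and Lemma 1(a), $\iota_k\ge\lambda-C\sqrt{c_k}$. Hence $\sum_J\iota_k\ge\lambda m-C\sqrt{m\Sigma}$, and $G_J^c$ implies $\Sigma\ge m/C$. Markov's inequality completes the proof. ∎

*Lemma 4:* For every policy and every block $J=\{i+1,\dots,i+m\}$, there is an $\mathcal F_{i+m}$ measurable $\hat\theta_J\in\Omega$ with
$$E\big(|\hat\theta_J-\Theta|^8\,1_{G_J}\mid\mathcal H_i\big)\le Cm^{-4}. \tag{3.2}$$
If the policy is regular, then $E|\hat\theta_J-\Theta|^8\le Cm^{-4}$ and
$$E\tau_n^{-4}\le C(\tau+n)^{-4},\qquad n\ge0. \tag{3.3}$$

*Proof:* We combine estimation on nets, as in Le Cam (1973), with the selection rule of Lepskii (1990). Fix the history to time $i$. Let $P_\theta$ be the law of the data from $J$ when $\Theta=\theta$, and let $l(\theta)$ be their likelihood. The conditional law of these data, given $\mathcal H_i$, is $P_\Theta$.

At step $k$, the conditional Hellinger affinity between $\theta$ and $\theta'$ lies between $1-K^2|\theta-\theta'|^2/2$ and $\exp(-\iota_k|\theta-\theta'|^2/2)$. Integrating out the observations in reverse order gives
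$$H^2(P_\theta,P_{\theta'})\le mK^2|\theta-\theta'|^2,\qquad
\int\sqrt{l(\theta)l(\theta')}\,\exp\Big(\tfrac12|\theta-\theta'|^2\sum_J\iota_k\Big)\le1.$$
Therefore, for every event $B$,
$$|P_\theta(B)-P_{\theta'}(B)|\le K\sqrt m\,|\theta-\theta'|,\qquad
P_\theta\{l(\theta')\ge l(\theta),\,G_J\}\le e^{-\lambda m|\theta-\theta'|^2/4}.$$

For each integer $t\ge1$, let $\theta_t$ maximize $l$ over a maximal $t^{-10}m^{-1/2}$-separated subset of $\Omega$. A ball of radius $j/\sqrt m$, $j\ge1$, contains at most $C(jt^{10})^d$ points of this set. Replacing $\theta$ by the nearest point of the set and summing over shells, we find
$$P_\theta\{|\theta_t-\theta|>t/\sqrt m,\ G_J\}\le Kt^{-10}+C\sum_{j\ge t}(jt^{10})^de^{-\lambda(j-1)^2/4}\le Ct^{-10}.$$

Let $\kappa$ be the least $t$ such that $|\theta_s-\theta|\le s/\sqrt m$ for all $s\ge t$. Then $P_\theta\{\kappa>t,G_J\}\le Ct^{-9}$. Let $\hat t$ be the least $t$ such that $|\theta_s-\theta_t|\le2s/\sqrt m$ for all $s\ge t$, and put $\hat\theta_J=\theta_{\hat t}$. Then $\hat t\le\kappa$, so $|\hat\theta_J-\theta|\le3\kappa/\sqrt m$. This proves (3.2).

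For a regular policy, $G_J^c$ contributes at most $Ce^{-m/C}$ to the eighth moment. Taking $J=\{1,\dots,n\}$ gives $E\tau_n^{-4}\le Cn^{-4}$, which together with (2.4) yields (3.3). ∎

### 3.3 Comparison of Two Policies

Run policies $\delta$ and $\delta'$ on the same covariates and potential responses. Let $\mathcal G_n=\mathcal F_n\vee\mathcal F'_n$ be their pooled data, and let $\bar\pi_n$ be the posterior given $\mathcal G_n$. Put
$$e_k=E\Phi(\bar\pi_{k-1})-y_k(\delta),\qquad e'_k=E\Phi(\bar\pi_{k-1})-y_k(\delta'),\qquad T_n=1+\sum_{j=1}^n(e_j+e_j')^{1/2}.$$
Thus $e_k$ and $e_k'$ are the expected costs of the two rules relative to the pooled posterior, and
$$y_k(\delta)-y_k(\delta')=e_k'-e_k. \tag{3.4}$$

*Lemma 5:* For all $n\ge0$, $e_{n+1}\ge Ec_{n+1}$. If $\delta$ is regular, then, whatever $\delta'$ may be,
$$e_{n+1}\le Ec_{n+1}+CT_n/(\tau+n)^2 .$$

*Proof:* We have $e_{n+1}-Ec_{n+1}=E\Phi(\bar\pi_n)-E\Phi(\pi_n)$. We pass from $\mathcal F_n$ to $\mathcal G_n$ by adding the missing responses in order of time. Let $\mathcal K_{-1}=\mathcal F_n$, and let $\mathcal K_j=\mathcal F_n\vee\mathcal G_j$ for $0\le j\le n$. Let $B_j=\{\delta_j\ne\delta_j'\}$ for $j\ge1$. Let $B_0$ be the sure event if $\delta'$ alone sees $Y_0$, and the empty event otherwise. Then $B_j\in\mathcal K_{j-1}$, and $\mathcal K_j$ adds one response on $B_j$ and nothing off $B_j$.

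For each treatment $b$, the event $\{\delta_j\ne b=\delta_j'\}$ is determined without reference to $Y_j^b$. On that event, so are all the variables generating $\mathcal K_{j-1}$. Hence on that event, given $\Theta$ and $\mathcal K_{j-1}$, the added response has density $g^b_\Theta(\cdot\mid X_j)$. The same reasoning applies to $Y_0$. Lemma 2, applied conditionally at each step, gives
$$0\le e_{n+1}-Ec_{n+1}\le C\sum_{j=0}^nE\big(|\Theta-z_j|^4\,1_{B_j}\big) \tag{3.5}$$
for any $\mathcal F_n$ measurable $z_0,\dots,z_n\in\Omega$.

Let $p_0=1$, and for $j\ge1$ let $p_j=\Pr(B_j\mid\mathcal H_{j-1})=F\{x:\delta_j(x)\ne\delta_j'(x)\}$. Lemma 1(a), applied to both rules with $\nu=\bar\pi_{j-1}$, gives $\|p_j\|_2\le C(e_j+e_j')^{1/2}$. Thus $\sum_{j=0}^n\|p_j\|_2\le CT_n$.

If $n\le2\tau$, let every $z_j$ be the minimizer in the definition of $\tau$. The $j$th term of (3.5) is then at most $E(p_j|\Theta-z_j|^4)\le D^4\|p_j\|_2\tau^{-2}$, and the lemma follows.

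If $n>2\tau$, let $i=\lfloor n/2\rfloor$, $J=\{1,\dots,i\}$, and $J'=\{i+1,\dots,n\}$. For $j\le i$, take $z_j=\hat\theta_{J'}$. Since $B_j\in\mathcal H_i$, (3.2) and regularity bound the $j$th term by $C\Pr(B_j)n^{-2}+Ce^{-n/C}$. For $j>i$, take $z_j=\hat\theta_J$. Then $\Theta-z_j$ is $\mathcal H_{j-1}$ measurable, and the term equals $E(p_j|\Theta-\hat\theta_J|^4)\le C\|p_j\|_2n^{-2}$. The sum of all the terms is at most $CT_nn^{-2}$, as required. ∎

*Lemma 6:* For every policy $\delta$ and every $N$,
$$V_N(\pi,\delta)-V_N(\pi,\delta^{\rm my})\le\frac C\tau-\frac23\sum_{k\le N}Ec_k .$$

*Proof:* Let $\delta'=\delta^{\rm my}$, which is regular and has zero cost. Apply Lemma 5 with the roles of the policies reversed. By the Schwarz inequality,
$$\sum_{k\le N}e_k'\le C\sum_{n<N}\frac{T_n}{(\tau+n)^2}
\le\frac C\tau+C\sum_{j\le N}\frac{(e_j+e_j')^{1/2}}{\tau+j}
\le\frac C\tau+\frac14\sum_{j\le N}(e_j+e_j').$$
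So $\sum e_k'\le C/\tau+\frac13\sum e_k$. Now use (3.4) and $e_k\ge Ec_k$. ∎

Apply Lemma 6 first to policies that do not see $Y_0$, and then to the best policy that does. Since $V_N(\pi,\delta^{\rm my})\le V_N(\pi)$, we obtain
$$\Delta_N(\pi,\delta^{\rm my})\le\frac C\tau,\qquad
\sum_{k\le N}Ec_k\le\frac C\tau+\frac32\Delta_N(\pi,\delta),\qquad
0\le\beta_N(\pi,x,a)\le\frac C\tau. \tag{3.6}$$

We call a policy *nearly myopic* if it satisfies (3.1) and $c_{n+1}\le C\tau_n^{-2}$ for all $n$. Let
$$\eta(t,m)=\frac{\log^2(e+m/t)}{t+m}.$$

*Lemma 7:* If $\delta$ is nearly myopic, then for all $m\ge0$,
$$\sum_{k>m}|y_k(\delta)-y_k(\delta^{\rm my})|\le C\eta(\tau,m).$$

*Proof:* By Lemmas 3 and 4, $\delta$ is regular and $Ec_{n+1}\le C(\tau+n)^{-2}$. Lemma 5, applied to both $\delta$ and $\delta'=\delta^{\rm my}$, gives
$$e_{n+1}+e'_{n+1}\le CT_n/(\tau+n)^2.$$
Hence $T_{n+1}\le T_n+C\sqrt{T_n}/(\tau+n)$, and so $\sqrt{T_{n+1}}\le\sqrt{T_n}+C/(\tau+n)$. It follows that $T_n\le C\log^2(e+n/\tau)$. By (3.4), the sum in question is at most
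$$C\sum_{n\ge m}\frac{\log^2(e+n/\tau)}{(\tau+n)^2}\le C\eta(\tau,m).\ ∎$$

### 3.4 Proof of Theorem 1

Let $\bar U_\alpha(\pi)=\sum_{N\ge1}\epsilon\alpha^{N-1}V_N(\pi)$. By (2.1), every policy satisfies
$$U_\alpha(\pi,\delta)\le U_\alpha(\pi)\le\bar U_\alpha(\pi)=U_\alpha(\pi,\delta)+\sum_{N\ge1}\epsilon\alpha^{N-1}\Delta_N(\pi,\delta). \tag{3.7}$$
Part (a) follows from (3.6) and (3.7).

*Convergence of $\beta_m$.* Let $\delta^N$ be optimal for horizon $N$ and myopic thereafter. We consider both the version that sees $Y_0$ and the version that does not. By Lemma 1(b) and the last inequality of (3.6), $c_{n+1}\le C\tau_n^{-2}$. For $n<N$, the continuation of $\delta^N$ is optimal for the prior $\pi_n$ and horizon $N-n$, so the middle inequality of (3.6) gives (3.1). Thus $\delta^N$ is nearly myopic.

Let $\Lambda_N=V_N(\pi,\delta^N)-V_N(\pi,\delta^{\rm my})$, and let $m\le N$. Using $\delta^m$ at horizon $N$, Lemma 7 gives $\Lambda_N\ge\Lambda_m-C\eta(\tau,m)$. Using $\delta^N$ at horizon $m$, it gives $\Lambda_m\ge\Lambda_N-C\eta(\tau,m)$. So, for both versions,
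$$|\Lambda_N-\Lambda_m|\le C\eta(\tau,m). \tag{3.8}$$
The two versions of $\Lambda_N$ differ by $\beta_N(\pi,x,a)$. Hence $\rho_1=\lim\beta_m$ exists, and at the prior $\pi$,
$$0\le\rho_1\le C/\tau,\qquad|\beta_m-\rho_1|\le C\eta(\tau,m)\le C\eta(1,m). \tag{3.9}$$

*Finite horizons.* Let $\delta^{N,m}$ follow $\delta^*$ for $N$ steps, act optimally for $m$ more steps, and be myopic thereafter. By (2.2) and (3.9),
$$\Delta_{N+m}(\pi,\delta^{N,m})\le CN\eta(1,m)\to0\qquad\text{as }m\to\infty.$$
The middle inequality of (3.6) now shows that the costs of $\delta^*$ satisfy $\sum_{k\le N}Ec_k\le C$, for every $N$ and every prior. The continuation of $\delta^*$ from time $n$ is $\delta^*$ for the prior $\pi_n$, so (3.1) holds. Also $c_{n+1}\le C\tau_n^{-2}$, by (3.9) and Lemma 1(b). Thus $\delta^*$ is nearly myopic, and so is $\delta^{N,m}$, uniformly in $N$ and $m$. Lemma 7 applied to $\delta^{N,m}$ gives
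$$\Delta_N(\pi,\delta^*)\le\Lambda_N-\Lambda_{N+m}+\Delta_{N+m}(\pi,\delta^{N,m})+C\eta(\tau,N).$$
Using (3.8) and letting $m\to\infty$, we obtain
$$\Delta_N(\pi,\delta^*)\le C\eta(\tau,N). \tag{3.10}$$
Part (b) follows from (3.10) and (3.7).

*Convergence of $\rho_\alpha$.* Observe that
$$\eta(\tau,m)\le C\tau^{-1/4}(1+m)^{-3/4},\qquad\sum_{m\ge0}\epsilon\alpha^m(1+m)^{-3/4}\le C\epsilon^{3/4}.$$
By (3.7) and (3.10), therefore, $0\le\bar U_\alpha(\pi)-U_\alpha(\pi)\le C\epsilon^{3/4}\tau^{-1/4}$. By (2.4) and Jensen's inequality, the same bound holds for $E(\bar U_\alpha-U_\alpha)(\pi^{x,a})$. Moreover,
$$\alpha\{E\bar U_\alpha(\pi^{x,a})-\bar U_\alpha(\pi)\}=\sum_{m\ge0}\epsilon\alpha^m\beta_m(\pi,x,a).$$
Together with (3.9), these relations give
$$|\alpha\rho_\alpha(\pi,x,a)-\rho_1(\pi,x,a)|\le C\epsilon^{3/4}\tau^{-1/4}. \tag{3.11}$$
In particular, $\rho_\alpha\to\rho_1$ uniformly.

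*Part (c).* Under C4, $Q_n^a-S_{n+1}^a$ is a function of $\pi_n$ and $W_{n+1}$, in both (2.2) and (2.3). So, given $\mathcal F_n$, each difference $Q_n^a-Q_n^b$ with $a\ne b$ has a density bounded by $K$. Suppose that the index maximized by $\delta^*$ differs from $Q_n^a$ by at most $\omega_n$, where $\omega_n$ is $\mathcal F_n$ measurable. As in Lemma 1(b),
$$E\{\max_aQ_n^a-Q_n^{\delta^*_{n+1}}\mid\mathcal F_n\}\le C\omega_n^2. \tag{3.12}$$
In (2.3) we may take $\omega_n=C\epsilon^{3/4}\tau_n^{-1/4}$, by (3.11). Since $\delta^*$ is regular, (3.3) gives
$$L_\alpha(\pi,\delta^*)\le C\epsilon^{3/2}\sum_{n\ge0}\alpha^n(1+n)^{-1/2}\le C\epsilon .$$
In (2.2) we may take $\omega_n=C\eta(\tau_n,N-n-1)$. Now $\eta(t,m)$ is nonincreasing in $t$, and $t\eta(t,m)$ is nondecreasing. Hence $\eta(t,m)\le(1+t'/t)\,\eta(t',m)$ for all $t,t'>0$. With $t'=n+1$, (3.3) gives
$$\Delta_N(\pi,\delta^*)\le\frac C{N^2}\sum_{n<N}\log^4\Big(e+\frac N{n+1}\Big)\le\frac CN .$$

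Finally, for a fixed policy $\delta$, let $L_1(\pi,\delta)$ denote the series (2.3) with $\alpha=1$, formed with $\rho_1$. By (3.11) and Fatou's lemma, $\liminf_{\alpha\to1} L_\alpha(\pi,\delta)\ge L_1(\pi,\delta)$. Under C4, the maximizer in each term of this series is almost surely unique. So $L_1(\pi,\delta)=0$ forces $\delta_n=\delta_n^*$ almost surely for $n=1,2,\dots$ in turn. ∎

## 4. EXACT LOSSES IN THE LOCATION MODEL

### 4.1 The Limiting Loss

We return to (1.1), with $\mathcal A=\{0,1\}$, under the following condition.

**W.** $\Omega$ is a compact interval; $E|X|<\infty$, $f$ is bounded, and $F(x)<1$ for all $x$; and $Z$ has mean zero and an absolutely continuous density with finite Fisher information $I$.

Here $M'(t)=1-F(-t)$, and $p=M'(\min\Omega)>0$. Conditions C2 and C4 hold, with $S^0=0$ and $S^1=X$. The ratio $H_x^1(\theta,\theta')/|\theta-\theta'|$ is a positive continuous function of $\theta-\theta'$. It is at most $\sqrt I/2$ and tends to $\sqrt I/2$ at zero. This gives C1. It also shows that, for some $\lambda>0$, we have $\iota_k\ge\lambda$ for any policy that uses the new treatment whenever $X+\min\Omega>0$. Every such policy is regular, and C3 holds. Thus all of Theorem 1 applies.

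The standard treatment gives no information, so we write $\rho_\alpha(\nu)$ for the value of observing the new one. Let $\mu(\nu)$ be the mean of $\nu$, and let $t_\alpha(\nu)=\mu(\nu)+\alpha\rho_\alpha(\nu)$ for $0<\alpha\le1$. Woodroofe (1979, equation (2.5′) and Lemma 1) showed that, when $F<1$ and $\alpha<1$,
$$M(t_\alpha)=\epsilon U_\alpha(\nu),\qquad M(t_1)=\int M\,d\nu,\qquad\mu\le t_\alpha\le t_1. \tag{4.1}$$
So $\delta^*$ is the policy (1.2).

We call $\delta$ *bracketed* if it uses the new treatment when $X_{n+1}+\mu(\pi_n)>0$ and the standard treatment when $X_{n+1}+t_1(\pi_n)<0$. These are the policies of Woodroofe's theorem. Under any of them, the successive observed values of $Y-X$ form an infinite sequence that is conditionally iid as $\Theta+Z$. Let $\tilde\pi_j$ be the posterior after $j$ of these values; its law does not depend on the policy. Finally, let
$$\Psi(s,t)=M(s)-M(t)-M'(t)(s-t)=E\{(X+s)^+-(X+s)1(X+t>0)\}.$$

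*Theorem 2:* Suppose W, and let $\pi$ be any prior on $\Omega$. For every bracketed policy, $L_\alpha(\pi,\delta)\le C$, and $L_\alpha(\pi,\delta)\to L_1(\pi,\delta)$ as $\alpha\to1$. The limit is zero only if $\delta=\delta^*$ almost surely, and
$$L_1(\pi,\delta)\le L_1(\pi,\delta^{\rm my})=\sum_{j\ge0}E\,\frac{\Psi(t_1(\tilde\pi_j),\mu(\tilde\pi_j))}{M'(\mu(\tilde\pi_j))}. \tag{4.2}$$

*Proof:* By (4.1), the $n$th integrand in (2.3) is at most $\rho_1(\pi_n)$, and it vanishes unless $-X_{n+1}$ lies between $\mu(\pi_n)$ and $t_1(\pi_n)$. By (3.9) and (3.3), its expectation is at most $CE\tau_n^{-2}\le C(1+n)^{-2}$. This gives the bound and, by dominated convergence, the limit. The case of a zero limit is covered by Theorem 1(c).

Given $\mathcal F_n$, the $n$th integrand of $L_1$ has expectation at most $\Psi(t_1,\mu)$, while $\delta_{n+1}$ has expectation at least $M'(\mu)$; here $t_1$ and $\mu$ are evaluated at $\pi_n$. So the $n$th term is at most $E\{\delta_{n+1}\Psi(t_1,\mu)/M'(\mu)\}$, with equality for the myopic policy. In the sum over $n$, each $\tilde\pi_j$ is counted exactly once. This proves (4.2). ∎

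### 4.2 The Coefficient of $1-\alpha$

*Theorem 3:* Suppose W. If $f$ is continuous and $\pi$ is absolutely continuous, then (1.3) holds.

Let $v_j$ be the variance of $\tilde\pi_j$.

*Lemma 8:* Under the conditions of Theorem 3, $E|jv_j-1/I|\to0$.

*Proof:* We use the Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1). It assumes iid sampling from a family that is differentiable in quadratic mean at $\theta$ with information $I>0$, uniformly consistent tests of $\theta$ against the complement of each neighborhood, and a prior density that is continuous and positive at $\theta$. It asserts that the total variation distance from the posterior law of $\sqrt j(\Theta-\theta)$ to a normal law with random mean and variance $1/I$ tends to zero in probability.

A location family with finite information is differentiable in quadratic mean, and the sample mean supplies the tests. So the theorem applies to the uniform prior on $\Omega$ at every interior point. Denote the corresponding posteriors and expectations by $\tilde\pi_j^0$ and $E^0$. If $\varphi$ is the density of $\pi$ relative to the uniform prior, then
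$$E\|\tilde\pi_j-\tilde\pi_j^0\|_1=E^0\Big|\varphi(\Theta)-\int\varphi\,d\tilde\pi_j^0\Big|\to0$$
by martingale convergence. Thus the normal approximation also holds in probability for $\pi$.

Now $jv_j=\frac12\iint j(\theta-\theta')^2\,d\tilde\pi_j\,d\tilde\pi_j$. By (3.3), applied to the policy that always uses the new treatment,
$$E\iint j^4(\theta-\theta')^8\,d\tilde\pi_j\,d\tilde\pi_j\le C.$$
The lemma follows by truncating the integrand. ∎

*Proof of Theorem 3:* We work under $\delta^*$. Write $\mu_n=\mu(\pi_n)$, $j_n=\delta_1^*+\dots+\delta_n^*$, and $\gamma=M''/(2IM')$. Given $\mathcal F_n$, the expected regret at time $n+1$, relative to knowing $\Theta$, is
$$\ell_n=\int M\,d\pi_n-M(\mu_n)+c_{n+1}.$$
We first show that
$$w_n=E|n\ell_n-\gamma(\Theta)|\quad\text{satisfies}\quad\sum_{n\le N}w_n=o(N). \tag{4.3}$$

We have $0\le\ell_n\le C/\tau_n$, so $n\ell_n$ is bounded in $L^2$. Also $Ec_{n+1}=O(n^{-2})$. By Taylor's theorem, (3.3), and the uniform continuity of $M''$ on $\Omega$,
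$$E\big|n\ell_n-\tfrac12M''(\mu_n)\,n\,v_{j_n}\big|\to0.$$
Both $\mu_n$ and $t_1(\pi_n)$ tend to $\Theta$ in $L^1$, so $j_n/n\to M'(\Theta)$ in probability. Each step yields an observation with conditional probability at least $p$. Counting as in the proof of Theorem 2, we get
$$\sum_{n<N}E|j_nv_{j_n}-1/I|\le p^{-1}\sum_{j<N}E|jv_j-1/I|=o(N).$$
Consequently $n\ell_n\to\gamma(\Theta)$ in probability, and hence in $L^1$, along a set of integers of density one. Since $w_n$ is bounded, (4.3) follows.

Next let $R_\alpha(\nu)=\epsilon^{-1}\int M\,d\nu-U_\alpha(\nu)$. Then
$$R_\alpha(\pi_n)=E\Big(\sum_{k\ge n}\alpha^{k-n}\ell_k\,\Big|\,\mathcal F_n\Big)-L_\alpha(\pi_n,\delta^*),$$
and the last term is at most $C\epsilon$. Fix $u>0$, put $n=\lfloor u/\epsilon\rfloor$, and let $\alpha\to1$. By (4.3), $\sum_k\alpha^kw_k=o(1/\epsilon)$, so $\sum_{k\ge n}\alpha^{k-n}w_k/k\to0$. Since also $E(\gamma(\Theta)\mid\mathcal F_n)\to\gamma(\Theta)$, we have
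$$R_\alpha(\pi_n)\to\gamma(\Theta)h(u)\ \text{ in }L^1,\qquad h(u)=\lim\sum_{k\ge n}\frac{\alpha^{k-n}}k=\int_0^\infty\frac{e^{-ux}}{1+x}\,dx. \tag{4.4}$$

Let $\psi_n=\Psi(t_\alpha(\pi_n),t_1(\pi_n))$. By (2.3),
$$\frac{L_\alpha(\pi,\delta^*)}\epsilon=\int_0^\infty\alpha^{\lfloor u/\epsilon\rfloor}\,\epsilon^{-2}E\psi_{\lfloor u/\epsilon\rfloor}\,du. \tag{4.5}$$
By (4.1), $M(t_1)-M(t_\alpha)=\epsilon R_\alpha$, and both $t_1(\pi_n)$ and $t_\alpha(\pi_n)$ tend to $\Theta$ in probability. Taylor's theorem and (4.4) therefore give
$$\epsilon^{-2}\psi_n\to\frac{M''(\Theta)\gamma(\Theta)^2}{2M'(\Theta)^2}\,h(u)^2=\frac{M''(\Theta)^3}{8I^2M'(\Theta)^4}\,h(u)^2$$
in probability. By (3.11) and (3.3), $\|\epsilon^{-2}\psi_n\|_2\le Cu^{-1/2}$. So the expectations converge, and for $\alpha\ge\frac12$ the integrand in (4.5) is at most $Ce^{-u}u^{-1/2}$. Finally,
$$\int_0^\infty e^{-u}h(u)^2du=\int_0^\infty\!\!\int_0^\infty\frac{dx\,dy}{(1+x)(1+y)(1+x+y)}=\int_0^\infty\frac{\log(1+x)}{x(1+x)}\,dx=\zeta(2).$$
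Dominated convergence in (4.5) gives (1.3). ∎

## 5. DISCUSSION

Under the conditions of Theorem 3, a fixed policy either equals $\delta^*$ almost surely or has a loss bounded away from zero as $\alpha\to1$. Hence the right side of (1.3) is the least value of $\liminf L_\alpha/(1-\alpha)$ over all policies that do not depend on $\alpha$. It is positive when $f$ is positive. The discounted rate in Theorem 1(c) therefore cannot be improved. Nor can the order of the bound in Theorem 1(a), since the first term of (4.2) is positive whenever $f>0$ and $\pi$ is nondegenerate.

The results have three limitations. The parameter space is compact, and C1–C3 must hold uniformly; we do not claim that these conditions cover all the models of Sarkar (1991). In the general model, $\rho_1$ is given only as a limit, with the error bound (3.9). And we do not know whether the logarithms in Theorem 1(b) are needed when C4 fails.
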